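\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\y}{\mathbf y}\newcommand{\x}{\mathbf x}\newcommand{\q}{\mathbf q}
\newcommand{\h}{\mathbf h}\newcommand{\s}{\mathbf s}\newcommand{\e}{\mathbf e}
\newcommand{\vv}{\mathbf v}\newcommand{\rr}{\mathbf r}\newcommand{\dd}{\mathbf d}
\newcommand{\D}{\mathbf D}\newcommand{\W}{\mathbf W}\newcommand{\I}{\mathbf I}
\newcommand{\PP}{\mathbf P}\newcommand{\om}{\bm\omega}\newcommand{\ps}{\bm\psi}
\newcommand{\Ps}{\bm\Psi}\newcommand{\Sh}{\bm\Pi}\newcommand{\del}{\bm\delta}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sech}{sech}\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Locality and Collapse of Atomic Norm Denoising\\ in Blind Two-Dimensional Super-Resolution}
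\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks where the atomic norm denoiser of blind two-dimensional (2D) super-resolution puts its errors when the time-frequency shifts are not separated. The answer depends on the waveform subspace, and random subspaces behave badly. For subspaces of pulses, such as the span of the first $K$ Hermite functions, we prove that the denoiser is exponentially local as long as the pulses stay clear of the ends of the record. Every shift that it reports lies within $O(\log(A/\mu))$ pulse widths of a true one, where $A$ is the total amplitude and $\mu$ is the regularization parameter. Neither separation nor randomness is needed, and the radius is sharp. The squared error for $R$ shifts is therefore $O(R\mu^2\log^2(A/\mu))$, in place of the known $O(\mu A)$. For a Gaussian random subspace, on the other hand, two close shifts near any prescribed point can force an error of the order of the total noise energy. Finally, for almost every subspace and every $\mu$, we exhibit two shifts for which the denoiser returns its noisy input with only the last sample changed.
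\end{abstract}

\section{Introduction}
Super-resolution recovers the positions of a few point sources from band-limited data. In radar and channel sounding the positions are time-frequency shifts, and the problem is called blind when the shifted waveforms are also unknown. A standard estimator is least squares with an atomic norm penalty, which works directly on the continuum of positions.

Most guarantees for the atomic norm assume that the sources are separated. Without noise, this theory goes back to \cite{CFG}. It was extended to time-frequency shifts of a known random waveform in \cite{HMS}, and to unknown waveforms in a random subspace in \cite{SD18}. With noise, the work in \cite{BTR} bounds the squared error by $O(\mu A)$, where $\mu$ is the regularization parameter and $A$ is the sum of the moduli of the amplitudes. This \emph{slow rate} needs no separation, but it grows with the signal. Rates that do not depend on $A$ are proved under separation in \cite{TBR} for sinusoids, in \cite{LWT} for unknown modulations, and in \cite{BDDH} for general one-parameter dictionaries. Positive sources can be recovered without separation \cite{SRR}, but our amplitudes are complex.

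Suliman and Dai \cite{SD} introduced the denoiser for the blind 2D model. They assume a random subspace and a minimum separation, and they regard the first as a device of the proof and the second as essential. Their estimator acts on the whole time-frequency plane at once, while a real scene may contain one unresolved pair among many resolved sources. This leads to the question of this paper: \emph{when some shifts collide, does the damage stay near them?}

\subsection{Contributions and Related Work}
We show that it does for pulses and that it does not for noise-like waveforms. Theorem~\ref{th:local} bounds the error at each point of the plane by a sum of contributions that decay exponentially with the distance to the true shifts. This confines the false shifts to a radius proportional to $\log(A/\mu)$, and it replaces the factor $A/\mu$ of the slow rate by a squared logarithm per source. Theorem~\ref{th:sharp} shows that the radius is attained. In the other direction, Theorem~\ref{th:exact} gives the output of the denoiser in closed form for a pair of shifts on which it removes essentially no noise. Theorem~\ref{th:random} shows that, for a random subspace, an error of the same order occurs near every point of the plane.

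To the best of our knowledge, Theorem~\ref{th:local} is the first locality result for this estimator that allows arbitrary positions and complex amplitudes. Its proof constructs no dual certificate. We test the optimality conditions against an exponential weight, an idea borrowed from the decay estimates for Schr\"odinger operators in \cite{CT,Agmon}. The hypothesis on the subspace is a continuous form of the frame localization in \cite{Gro}.

On the negative side, it is known that the atomic norm does not recover close spikes of opposite signs \cite{DP}. The works in \cite{BL,Condat} relate dual polynomials of constant modulus to positive definite extensions in the noise-free Fourier problem, and we use that relation in Theorem~\ref{th:exact}. Lower bounds for the Lasso with correlated designs appear in \cite{DHL}, and \cite{Bellec} bounds the error of any seminorm-penalized estimator from below by its bias at large amplitudes. Our lower bounds concern the specific atoms of \cite{SD}. They hold at explicit amplitudes and for each realization of the noise, and they locate the false shifts or identify the whole output.

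It remains to point out that the mean-squared error (MSE) stated in \cite[Theorem 1]{SD} decays like $L^{-3/2}$ in the number of samples $L$, up to logarithms. This cannot hold as stated, since one unknown amplitude already costs an MSE of order $\sigma^2/L$ in noise of variance $\sigma^2$. We take the model and the estimator from \cite{SD}, but none of its bounds.

\subsection{Paper Organization}
Section~\ref{sec:model} describes the model, and Section~\ref{sec:main} states the assumptions and the results. Section~\ref{sec:opt} collects the optimality conditions. Sections~\ref{sec:proof1} and \ref{sec:proof2} prove the theorems, and Section~\ref{sec:conc} concludes. The sampling and probability estimates are in the appendices.

\subsection{Notations}
Vectors in $\mathbb C^L$, $L=2N+1$, are indexed by $p=-N,\dots,N$, and $\del_p$ is the $p$-th standard basis vector. We write $\langle\x,\vv\rangle=\vv^H\x$. The symbol $\|\cdot\|_2$ denotes the Euclidean, spectral, or $L^2(\mathbb R)$ norm, and $\hat\phi(\xi)=\int\phi(x)e^{-2\pi i\xi x}dx$. Shifts $\rr=(\tau,f)$ belong to the torus $\mathbb T^2$, represented by $[-1/2,1/2]^2$, and $\dist$ is the wrap-around distance in the maximum norm. Finally, $C$ and $c$ are positive numerical constants whose values may change from line to line.

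\section{The Denoising Problem}\label{sec:model}
For $\s\in\mathbb C^L$, let $s(t)$ be the $L$-periodic trigonometric polynomial of degree at most $N$ that interpolates $\s$. The time-frequency shift by $\rr$ is the unitary matrix
\[
[\Sh_\rr\s]_p=e^{2\pi ipf}s(p-L\tau).
\]
The waveforms lie in the range of a known nonzero matrix $\D\in\mathbb C^{L\times K}$. With $\Ps_\rr=\Sh_\rr\D$, the model of \cite{SD} is
\begin{equation}
\y=\y^*+\om,\qquad \y^*=\sum_{j=1}^Rc_j\Ps_{\rr_j}\h_j,\qquad \|\h_j\|_2=1,\qquad A:=\sum_{j=1}^R|c_j|.
\end{equation}
We call $\Ps_\rr\h$ with $\|\h\|_2=1$ an atom. The atomic norm $\|\x\|_\D$ is the least value of $\sum_i\hat c_i$ over all decompositions $\x=\sum_i\hat c_i\Ps_{\hat\rr_i}\hat\h_i$ into atoms with $\hat c_i>0$. A finite decomposition attains it, because the set of atoms is compact. The dual norm is $\|\q\|_*=\max_\rr\|\Ps_\rr^H\q\|_2$. For $\mu>0$, the denoiser of \cite{SD} is
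\begin{equation}\label{eq:ast}
\hat\y=\arg\min_{\x}\ \tfrac12\|\y-\x\|_2^2+\mu\|\x\|_\D .
\end{equation}
In that paper, $\Ps_\rr\h$ is written $\mathcal X(\h\mathbf a(\rr)^H)$ and $\Ps_\rr^H\q$ is written $\mathcal X^*(\q)\mathbf a(\rr)$. We define the residual, the error, and the set of \emph{reported shifts} by
\[
\q=\y-\hat\y,\qquad \e=\hat\y-\y^*=\om-\q,\qquad \widehat{\mathcal R}=\{\rr:\|\Ps_\rr^H\q\|_2=\mu\}.
\]
The set $\widehat{\mathcal R}$ is the estimate of the shifts used in \cite[Section IV]{SD}.

For every $\D$ we have the identity
\begin{equation}\label{eq:frame}
\gamma\int_{\mathbb T^2}\Ps_\rr\Ps_\rr^H\,d\rr=\I,\qquad\gamma=L/\|\D\|_F^2 .
\end{equation}
Indeed, integration in $f$ removes the off-diagonal entries, and $\int_0^1|s(p-L\tau)|^2d\tau=\|\s\|_2^2/L$ for each column $\s$ of $\D$. It follows that $\|\x\|_2\le\sqrt\gamma\|\x\|_*$ and, by duality, that $\|\x\|_\D\le\sqrt\gamma\|\x\|_2$.

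\section{Main Results}\label{sec:main}
We first list the assumptions of the locality theorem and show that pulses satisfy them.

\begin{assumption}[Localized subspace]\label{as:loc}\normalfont
We have $\|\D\|_2=1$, and there are $B\ge1$ and $\ell>0$ such that
\[
\|\Ps_\rr^H\Ps_{\rr'}\|_2\le Be^{-\dist(\rr,\rr')/\ell}\qquad\text{for all $\rr'$ and all $\rr$ with $|\tau|\le3/8$.}
\]
We put $\Theta=1+8\gamma B\ell^2$.
\end{assumption}
\begin{assumption}[Interior delays]\label{as:int}\normalfont
The true delays satisfy $|\tau_j|\le1/4$.
\end{assumption}
\begin{assumption}[Noise level]\label{as:noise}\normalfont
The noise satisfies $\|\om\|_*\le\mu/2$.
\end{assumption}

\subsection*{Remarks on the Assumptions:}
If $\om\sim\mathcal{CN}(0,\sigma^2\I)$ and $\mu\ge C\sigma\|\D\|_2\sqrt{K+\log L}$, then Assumption~\ref{as:noise} holds with probability at least $1-L^{-10}$ (Appendix~\ref{app:prob}).

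Assumption~\ref{as:loc} says that the ambiguity function of the subspace decays exponentially. To give examples, let $a,b\ge1$ and call a subspace $\mathcal V\subset L^2(\mathbb R)$ \emph{$(a,b)$-localized} if
\[
\|e^{|x|/a}\phi\|_2\le b\|\phi\|_2\quad\text{and}\quad\|e^{|\xi|/a}\hat\phi\|_2\le b\|\phi\|_2\qquad\text{for all }\phi\in\mathcal V.
\]
Let $\mathcal S\phi\in\mathbb C^L$ be the waveform with $s(t)=L^{-3/4}\sum_{|k|\le N}\hat\phi(k/\sqrt L)e^{2\pi ikt/L}$. This is the band-limited periodic version of $L^{-1/4}\phi(t/\sqrt L)$.

\begin{proposition}\label{pro:pulse}
Let $\mathcal V$ be $(a,b)$-localized and of dimension $K$, and let $\sqrt L\ge Ca\log(bL)$. Then $\mathcal S\mathcal V$ has dimension $K$, and any orthonormal basis $\D$ of it satisfies Assumption~\ref{as:loc} with
\[
B=4b^2,\qquad \ell=16a/\sqrt L,\qquad \Theta\le1+Cb^2a^2/K .
\]
The span of the first $K$ Hermite functions is $(\sqrt K,3)$-localized.
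\end{proposition}
The proof is in Appendix~\ref{app:pulse}. Every fixed finite-dimensional span of Gaussians is also $(1,b)$-localized for some $b$. These pulses are short compared with the record, unlike the Gaussians in the simulations of \cite{SD}.

Now we state the main theorem. It places no condition on $R$, on the distances between the shifts, or on $c_j$ and $\h_j$.

\begin{theorem}[Locality]\label{th:local}
Let Assumptions~\ref{as:loc}--\ref{as:noise} hold. Put $\lambda=144\Theta\ell$ and $E(\rr)=\sum_j|c_j|e^{-\dist(\rr,\rr_j)/\lambda}$. Then
\begin{equation}\label{eq:point}
\|\Ps_\rr^H\e\|_2^2\le3\mu E(\rr)\qquad\text{for all }\rr\in\mathbb T^2 .
\end{equation}
Every reported shift $\rr\in\widehat{\mathcal R}$ satisfies $E(\rr)\ge\mu/12$, and hence
\begin{equation}\label{eq:radius}
\min_j\dist(\rr,\rr_j)\le\lambda\log(12A/\mu).
\end{equation}
Moreover,
\begin{equation}\label{eq:risk}
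\|\e\|_2^2\le C\Theta^3\mu^2\sum_{j=1}^R\min\Big\{\frac{|c_j|}\mu,\ \log^2\Big(2+\frac{|c_j|}\mu\Big)\Big\}.
\end{equation}
\end{theorem}

\subsection*{Remarks on Theorem~\ref{th:local}:}
Take the Hermite subspace with $K\le cL/\log^2L$, Gaussian noise, and $\mu=C\sigma\sqrt{K+\log L}$. With probability at least $1-L^{-10}$, for all signals with interior delays at once, the reported shifts lie within $C\sqrt{K/L}\,\log(12A/\mu)$ of the true ones and
\begin{equation}\label{eq:herm}
\frac1L\|\hat\y-\y^*\|_2^2\le C\sigma^2\,\frac{R(K+\log L)}{L}\,\log^2\Big(2+\frac A\mu\Big).
\end{equation}
The length $\sqrt{K/L}$ is the width of the pulses and is larger than $1/L$. The theorem confines the errors of an unresolved cluster and does not claim to resolve it.

Exponential decay of the ambiguity function is necessary for \eqref{eq:point}. Indeed, if $R=1$, $|c_1|=\mu$, and $\om=0$, then $\hat\y=0$, so \eqref{eq:point} gives $\|\Ps_\rr^H\Ps_{\rr_1}\|_2^2\le3e^{-\dist(\rr,\rr_1)/\lambda}$.

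The next theorem shows that \eqref{eq:radius} is sharp up to a constant factor and that at least one logarithm in \eqref{eq:risk} is needed. Its subspace is covered by Proposition~\ref{pro:pulse} after $\D$ is rescaled by a constant.

\begin{theorem}[Sharpness]\label{th:sharp}
Let $\D=\mathcal S\phi$ with $\phi(x)=\sech\pi x$, let $L\ge C$, and let $\log L\le\rho\le c\sqrt L$. For every $\mu>0$ there is a signal with $R=3$, $f_j=0$, $|\tau_j|\le1/\sqrt L$, and $A\le5\mu e^{17\rho}$ such that the following holds under Assumption~\ref{as:noise}. Every minimal decomposition of $\hat\y$ contains an atom with $|f|>\rho/\sqrt L$, and $\|\e\|_2^2\ge\mu^2\rho/16$.
\end{theorem}

We now turn to the failure of locality. For an atom $\s=\Ps_\rr\h$ and $0<\Delta<1/L$, the \emph{pair centered at $(\rr,\h)$} is
\begin{equation}\label{eq:pair}
y^*(p)=A\,[\s]_p\sin\big(\pi\Delta(p+\tfrac12)\big).
\end{equation}
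It consists of two sources at $(\tau,f\pm\Delta/2)$, each with orientation $\h$ and an amplitude of modulus $A/2$.

\begin{theorem}[Collapse]\label{th:exact}
Let $\D\ne0$ and $\mu>0$ be arbitrary, and put $M=\|\del_N\|_*$. Choose an atom $\s=\Ps_{(\tau_0,0)}\h_0$ with $[\s]_N=M$, and let $\y^*$ be the pair \eqref{eq:pair}. Suppose that $|\omega(p)|\le\nu|[\s]_p|$ for all $p$ and that
\begin{equation}\label{eq:amp}
A\tan(\pi\Delta/2)\cos(\pi\Delta L/2)\ge3L\nu+\mu/M^2 .
\end{equation}
Then
\begin{equation}\label{eq:collapse}
\hat\y=\y-\frac\mu M\sign(y(N))\,\del_N ,
\end{equation}
and $\widehat{\mathcal R}$ contains the entire line $\{\tau_0\}\times\mathbb T$.
\end{theorem}

\begin{theorem}[Random subspaces]\label{th:random}
Let $\D$ have independent $\mathcal{CN}(0,1/L)$ entries. With probability at least $1-L^{-10}$, the following holds for every $\rr_*\in\mathbb T^2$ and every integer $n$ with $C(K+\log L)\le n\le L/400$. Put $m=L/n$. There are $\rr$ with $\dist(\rr,\rr_*)\le1/L$ and a unit vector $\h$ such that the pair centered at $(\rr,\h)$ with $\Delta=1/(2L)$ satisfies
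\[
\|\e\|_2^2\ge c\,m\mu^2
\]
whenever Assumption~\ref{as:noise} holds and $A\ge m^{3/2}(\|\om\|_2+\mu\sqrt m)$.
\end{theorem}

\subsection*{Remarks on Theorems~\ref{th:exact} and \ref{th:random}:}
For almost every $\D$, the atom $\s$ in Theorem~\ref{th:exact} has no zero entry (Appendix~\ref{app:prob}). Then \eqref{eq:collapse} holds for every noise vector and every $\mu$ once $A$ is large enough, and all the noise in the first $L-1$ samples survives. A constant column $\D$ gives the same conclusion for line spectral estimation \cite{BTR}.

Formula \eqref{eq:collapse} also holds for the semidefinite relaxation solved in \cite{SD}. For this residual, $\mu^2-\|\Ps_\rr^H\q\|_2^2$ is a nonnegative trigonometric polynomial of degree at most $2N$ in $\tau$ alone. By the Fej\'er--Riesz theorem it is a single square of the size that the relaxation allows, so the exact dual optimum is feasible for the relaxation.

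For pulses, $\tau_0$ places the peak of the pulse on the last sample. If $\om=0$, $\Delta=1/(2L)$, and $\|\D\|_2=1$, then $M^2\ge1/L$ and $A=2\mu L^2$ satisfies \eqref{eq:amp}. Hence Assumption~\ref{as:int} cannot be dropped from Theorem~\ref{th:local}.

Theorem~\ref{th:random} shows that a random subspace has no such safe interior. With Gaussian noise, $K\le cL$, $\mu=C\sigma\sqrt{K+\log L}$, and the smallest admissible $n$, it gives an MSE of at least $c\sigma^2$ with high probability as soon as $A\ge C\sigma L^2$. At $A=C\sigma L^2$, the bound \eqref{eq:herm} for two Hermite pulses is $O(\sigma^2(K+\log L)\log^2L/L)$. Both theorems are worst-case statements: the two sources share an orientation, and the center of the pair depends on $\D$.

\section{Optimality Conditions and Close Pairs}\label{sec:opt}
\begin{lemma}\label{le:opt}
A vector $\hat\y$ solves \eqref{eq:ast} if and only if $\q=\y-\hat\y$ satisfies
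\begin{equation}\label{eq:kkt}
\|\q\|_*\le\mu,\qquad\re\langle\hat\y,\q\rangle=\mu\|\hat\y\|_\D .
\end{equation}
In that case, $\Ps_{\hat\rr_i}^H\q=\mu\hat\h_i$ for each atom of a minimal decomposition of $\hat\y$. Moreover, for every $\vv$ with $\|\vv\|_*\le1$,
\begin{equation}\label{eq:test}
\re\langle\y^*,\q\rangle\ge\mu\re\langle\y^*,\vv\rangle-\|\e\|_2\|\om-\mu\vv\|_2 .
\end{equation}
\end{lemma}
\begin{proof}
Condition \eqref{eq:kkt} says that $\q/\mu$ is a subgradient of the norm at $\hat\y$. For a minimal decomposition it gives $\sum_i\hat c_i(\mu-\re\hat\h_i^H\Ps_{\hat\rr_i}^H\q)=0$. Every term is nonnegative, so every term vanishes, and $\|\Ps_{\hat\rr_i}^H\q\|_2\le\mu$ forces $\Ps_{\hat\rr_i}^H\q=\mu\hat\h_i$. Finally, \eqref{eq:kkt} gives $\re\langle\y^*+\e,\q-\mu\vv\rangle\ge0$. Since $\q=\om-\e$,
\[
\re\langle\y^*,\q-\mu\vv\rangle\ge\|\e\|_2^2-\re\langle\e,\om-\mu\vv\rangle ,
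\]
which implies \eqref{eq:test}.
\end{proof}

The next lemma rewrites a pair as a positive combination of atoms spread along the whole frequency axis. It is a variant of the interpolation formula of M.~Riesz \cite{Riesz}.

\begin{lemma}\label{le:pair}
Let $0<\alpha<\pi/L$, and let $\Omega$ be the set of the $L$ odd multiples of $\pi/L$ in $(-\pi,\pi]$. For $|k|<L$,
\[
t_k:=\sin\big(\alpha(L/2-|k|)\big)=\sum_{\theta\in\Omega}\beta_\theta e^{-ik\theta},\qquad
\beta_\theta=\frac{\sin\alpha\,\cos(\alpha L/2)}{L(\cos\alpha-\cos\theta)}>0 .
\]
The eigenvalues of the $L\times L$ Toeplitz matrix $[t_{k-k'}]$ are at least $\tan(\alpha/2)\cos(\alpha L/2)$.
\end{lemma}
\begin{proof}
The sequence satisfies $t_{k-L}=-t_k$ for $0<k<L$. It therefore extends to $\mathbb Z$ with $t_{k+L}=-t_k$ and has an expansion in $e^{-ik\theta}$, $\theta\in\Omega$. The expression $t_{k+1}+t_{k-1}-2t_k\cos\alpha$ vanishes for $0<k<L$ and equals $-2\sin\alpha\cos(\alpha L/2)$ for $k=0$. Comparing coefficients gives $\beta_\theta$, which is positive because $|\theta|>\alpha$. The vectors $(e^{-ik\theta})_{k=0}^{L-1}$ are orthogonal, so the eigenvalues are $L\beta_\theta$. The bound follows from $\cos\alpha-\cos\theta\le1+\cos\alpha$.
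\end{proof}
With $\alpha=\pi\Delta$, the pair \eqref{eq:pair} has $y^*(N-k)=At_k[\s]_{N-k}$ for $0\le k<L$. Thus
\begin{equation}\label{eq:spread}
\y^*=A\sum_{\theta\in\Omega}\beta_\theta\ps_\theta,\qquad[\ps_\theta]_p=e^{i\theta(p-N)}[\s]_p,\qquad\sum_\theta\beta_\theta=t_0 ,
\end{equation}
and each $\ps_\theta$ is an atom.

\section{Proof of Theorem~\ref{th:local}}\label{sec:proof1}
Let $\mathcal E=\{\rr:|\tau|\ge3/8\}$ and $\kappa=1/(36\Theta\ell)=4/\lambda$. We call $w=e^{\kappa u}$ an \emph{admissible weight} if $u:\mathbb T^2\to\mathbb R$ is $1$-Lipschitz for $\dist$ and constant on $\mathcal E$. If $w$ is admissible, so is $1/w$. Define the positive definite matrix
\[
\W_w=\gamma\int_{\mathbb T^2}w(\rr)\Ps_\rr\Ps_\rr^H\,d\rr .
\]
The first lemma shows that $\W_w$ acts on the dual polynomial almost as multiplication by $w$.

\begin{lemma}\label{le:comm}
For every admissible $w$, every $\x$, and every $\rr$,
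\[
\|\Ps_\rr^H\W_w\x-w(\rr)\Ps_\rr^H\x\|_2\le\tfrac16w(\rr)\|\x\|_* .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:frame}, the vector on the left equals
\[
\gamma\int\big(w(\rr')-w(\rr)\big)\Ps_\rr^H\Ps_{\rr'}\,\Ps_{\rr'}^H\x\,d\rr' .
\]
The integrand vanishes if both points lie in $\mathcal E$. Otherwise Assumption~\ref{as:loc} applies to $\Ps_\rr^H\Ps_{\rr'}$ or to its adjoint. With $t=\dist(\rr,\rr')$ we have $|w(\rr')-w(\rr)|\le w(\rr)(e^{\kappa t}-1)$, and a ball of radius $t\le1/2$ has area $4t^2$. The norm is therefore at most $w(\rr)\|\x\|_*$ times
\[
\gamma B\int_0^\infty8te^{-t/\ell}(e^{\kappa t}-1)\,dt=8\gamma B\ell^2\big[(1-\kappa\ell)^{-2}-1\big]\le6\Theta\kappa\ell=\tfrac16 .
\]
Here we used $(1-x)^{-2}-1\le6x$ for $0\le x\le1/2$.
\end{proof}

The second lemma is a slow rate that holds for all admissible weights at once.

\begin{lemma}\label{le:slow}
For every admissible $w$ and every minimal decomposition of $\hat\y$,
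\[
\e^H\W_w\e+\frac\mu4\sum_i\hat c_iw(\hat\rr_i)\le\frac{7\mu}4\sum_j|c_j|w(\rr_j).
\]
\end{lemma}
\begin{proof}
We have $\e=\om-\q$, so $\|\e\|_*\le3\mu/2$. At an atom of $\hat\y$, Lemma~\ref{le:opt} gives $\re\hat\h_i^H\Ps_{\hat\rr_i}^H\e\le\mu/2-\mu$. By Lemma~\ref{le:comm},
\[
\re\hat\h_i^H\Ps_{\hat\rr_i}^H\W_w\e\le w(\hat\rr_i)\Big(-\frac\mu2+\frac16\cdot\frac{3\mu}2\Big)=-\frac\mu4w(\hat\rr_i).
\]
At a true atom, Lemma~\ref{le:comm} gives $|\h_j^H\Ps_{\rr_j}^H\W_w\e|\le\frac76\cdot\frac{3\mu}2\,w(\rr_j)$. Substitute both bounds in
\[
\e^H\W_w\e=\re\big(\hat\y^H\W_w\e\big)-\re\big((\y^*)^H\W_w\e\big).\qedhere
\]
\end{proof}

To prove \eqref{eq:point}, fix $\rr_0$ and take $w=e^{\kappa u}$ with
\[
u(\rr)=-\min\{\dist(\rr,\rr_0),\ \dist(\rr,\mathcal E)+\dist(\rr_0,\mathcal E)\}.
\]
This function is $1$-Lipschitz, equals $-\dist(\rr_0,\mathcal E)$ on $\mathcal E$, and vanishes at $\rr_0$. By Assumption~\ref{as:int},
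\[
\dist(\rr_j,\mathcal E)\ge1/8\ge\dist(\rr_j,\rr_0)/4 .
\]
Hence $w(\rr_j)\le e^{-\dist(\rr_j,\rr_0)/\lambda}$, and Lemma~\ref{le:slow} gives $\e^H\W_w\e\le\frac74\mu E(\rr_0)$.

Let $\x=\Ps_{\rr_0}\h$ be an atom. Since $\|\D\|_2=1$, we have $\|\x\|_*\le1$, so Lemma~\ref{le:comm} applied to $1/w$ gives $\x^H\W_{1/w}\x\le7/6$. By \eqref{eq:frame} and the Cauchy--Schwarz inequality,
\[
|\x^H\e|^2=\Big|\gamma\int(\Ps_\rr^H\x)^H\Ps_\rr^H\e\,d\rr\Big|^2\le(\x^H\W_{1/w}\x)(\e^H\W_w\e)\le3\mu E(\rr_0).
\]
Maximizing over $\h$ proves \eqref{eq:point}.

If $\rr\in\widehat{\mathcal R}$, then $\|\Ps_\rr^H\e\|_2\ge\|\Ps_\rr^H\q\|_2-\|\om\|_*\ge\mu/2$. Together with \eqref{eq:point}, this gives $E(\rr)\ge\mu/12$ and hence \eqref{eq:radius}.

Finally, \eqref{eq:point} and $\|\e\|_*\le3\mu/2$ give $\|\Ps_\rr^H\e\|_2^2\le3\mu\min\{\mu,E(\rr)\}$. By \eqref{eq:frame} and the subadditivity of $x\mapsto\min\{\mu,x\}$,
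\[
\|\e\|_2^2=\gamma\int\|\Ps_\rr^H\e\|_2^2\,d\rr\le24\gamma\lambda^2\mu^2\sum_j\int_0^\infty t\min\Big\{1,\frac{|c_j|}\mu e^{-t}\Big\}dt .
\]
With $x=|c_j|/\mu$, the last integral is at most $x$, and it equals $\frac12\log^2x+\log x+1$ when $x\ge1$. Since $\gamma\lambda^2\le C\Theta^3$, this proves \eqref{eq:risk}.\hfill$\square$

\section{Proofs of Theorems~\ref{th:sharp}, \ref{th:exact}, and \ref{th:random}}\label{sec:proof2}
\subsection{Proof of Theorem~\ref{th:sharp}}
Let $u(x)=\cosh(\pi x)e^{-\pi x^2}$. The span of $\phi$ and $u$ is $(1,C)$-localized, so the sampling estimates of Lemma~\ref{le:sample} in Appendix~\ref{app:pulse} apply to it. Their errors are at most $L^Ce^{-\sqrt L/16}$. We write $\varepsilon=e^{-16\rho}$. For small $c$ and large $L$, the sampling errors are $O(\varepsilon)$ even after multiplication by a fixed power of $L$, and $e^{-\rho^2}\le\varepsilon$. Also, $\|\D\|_2^2=2/\pi+O(\varepsilon)$, so $\gamma\le2L$.

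\emph{The signal.} Write $\ps_{x,\xi}=\Ps_{(x,\xi)/\sqrt L}$. Every atom is a unimodular multiple of such a vector with $|x|,|\xi|\le\sqrt L/2$. Put $\eta=\rho^{-2}$, $A_0=\mu e^{17\rho}$, and
\[
\y^*=A_0\big(2\cosh(\pi\eta)\ps_{0,0}-\ps_{\eta,0}-\ps_{-\eta,0}\big).
\]
The addition formula for $\cosh$ gives
\[
2\cosh(\pi\eta)\phi(x)-\phi(x-\eta)-\phi(x+\eta)=\phi(x)\sinh(\pi\eta)\big[\tanh\pi(x+\eta)-\tanh\pi(x-\eta)\big].
\]
Since $\sech^2\pi x$ has Fourier transform $2\xi/\sinh\pi\xi$, the right side equals $\phi(x)\int g(\xi)e^{2\pi i\xi x}d\xi$ with
\[
g(\xi)=2\sinh(\pi\eta)\frac{\sin2\pi\eta\xi}{\sinh\pi\xi}.
\]
This function is nonnegative for $|\xi|\le\rho^2/2$. For large $\rho$,
\begin{equation}\label{eq:g}
\int|g|\le1,\qquad\int\max\{-g,0\}\le e^{-\rho^2},\qquad g(\xi)\ge8\rho^{-4}e^{-\pi|\xi|}\ \text{ for }|\xi|\le\rho^2/4 .
\end{equation}
Put $g_0=\int g$. By \eqref{eq:samp1},
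\begin{equation}\label{eq:rep}
\y^*=A_0\int g(\xi)\ps_{0,\xi}\,d\xi+\mathbf z,\qquad\|\mathbf z\|_\D\le CA_0\varepsilon .
\end{equation}
Assumption~\ref{as:noise} gives $\|\om\|_2,\|\e\|_2\le C\mu\sqrt L$, and we have $\mu L\le A_0\varepsilon$. Comparing the costs of $\hat\y$ and $\y^*$ in \eqref{eq:ast} therefore yields
\begin{equation}\label{eq:normhat}
\|\hat\y\|_\D\le\|\y^*\|_\D+\frac{\|\om\|_2^2}{2\mu}\le A_0(g_0+C\varepsilon).
\end{equation}

\emph{A distant atom.} Let $\vv_0=L^{1/4}\del_0$ and $\vv_1=\Sh_{(0,2\rho/\sqrt L)}\mathcal Su$. For $|x|\le\sqrt L/2$ and $|\xi-2\rho|\le\sqrt L/2$, Lemma~\ref{le:sample} gives
\[
\langle\ps_{x,\xi},\vv_0\rangle=\phi(x)+O(\varepsilon),\qquad\langle\ps_{x,\xi},\vv_1\rangle=G(x,\xi)+O(\varepsilon),
\]
where $G(x,\xi)=\int e^{2\pi i(\xi-2\rho)t}\phi(t-x)u(t)\,dt$. The first formula holds for all $\xi$. With $\bar x=\min\{|x|,1\}$, we have
\[
G(0,\xi)=e^{-\pi(\xi-2\rho)^2},\qquad|G(x,\xi)-G(0,\xi)|\le C\bar x,\qquad\phi(x)\le1-\bar x^2/2 .
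\]
Put $\vv=\vv_0+e^{-8\rho}\vv_1$. For $|\xi|\le\rho$ it follows that
\begin{equation}\label{eq:strip}
|\langle\ps_{x,\xi},\vv\rangle|\le1-\bar x^2/2+Ce^{-8\rho}\bar x+C\varepsilon\le1+C\varepsilon .
\end{equation}
On the other hand, \eqref{eq:g} gives $\int g(\xi)G(0,\xi)d\xi\ge e^{-7\rho}$ for large $\rho$, and the mass of $|g|$ on $|\xi-2\rho|>\sqrt L/2$ is $O(\varepsilon)$. Using \eqref{eq:rep}, $\|\vv\|_*\le C$, and $\|\e\|_2\|\vv\|_2\le C\mu L$, we obtain
\[
\re\langle\hat\y,\vv\rangle\ge\re\langle\y^*,\vv\rangle-C\mu L\ge A_0(g_0+e^{-15\rho}-C\varepsilon).
\]
If all atoms of a minimal decomposition had $|\xi|\le\rho$, then \eqref{eq:normhat} and \eqref{eq:strip} would give $\re\langle\hat\y,\vv\rangle\le A_0(g_0+C\varepsilon)$. This is a contradiction for large $\rho$.

\emph{The error.} Let $F(\xi)=\mu-\re\langle\ps_{0,\xi},\q\rangle$, which lies in $[0,2\mu]$. We have $\|\vv_0\|_*=1+O(\varepsilon)$. Applying \eqref{eq:test} to $\vv_0/\|\vv_0\|_*$ and using \eqref{eq:rep} gives $\int gF\le C\mu\varepsilon$. By \eqref{eq:g},
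\[
\int_{-\rho}^\rho F\le C\mu\varepsilon\rho^4e^{\pi\rho}\le\mu .
\]
Since $F(\xi)\ge\mu/2-|\langle\ps_{0,\xi},\e\rangle|$, we get $\int_{-\rho}^\rho|\langle\ps_{0,\xi},\e\rangle|d\xi\ge\mu\rho/2$. Parseval's identity over one period in $\xi$ gives
\[
\int_{-\rho}^\rho|\langle\ps_{0,\xi},\e\rangle|^2d\xi\le\sqrt L\sum_p\big|[\ps_{0,0}]_p[\e]_p\big|^2\le2\|\e\|_2^2 .
\]
The Cauchy--Schwarz inequality now yields $\|\e\|_2^2\ge\mu^2\rho/16$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:exact}}
The modulus of $[\Ps_\rr\h]_N$ does not depend on $f$. Hence an atom $\s$ as in the statement exists, and $\|\Ps_{(\tau_0,f)}^H\del_N\|_2=M$ for all $f$. Take $\alpha=\pi\Delta$ in Lemma~\ref{le:pair} and write
\[
y(N-k)=(At_k+\zeta_k)[\s]_{N-k},\qquad|\zeta_k|\le\nu,\qquad0\le k<L .
\]
By \eqref{eq:amp}, the eigenvalues of $A[t_{k-k'}]$ are at least $3L\nu+\mu/M^2$. In particular $At_0>\nu$, so $y(N)\ne0$. Let $z=\sign(y(N))$, so that $|z-1|\le2\nu/(At_0)$.

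Put $t_k'=\bar z(At_k+\zeta_k)$. Then $t_0'$ is real, and $|t_k|\le t_0$ gives $|t_k'-At_k|\le3\nu$. The Hermitian Toeplitz matrix $\mathbf T$ with first column $(t_k')$ thus differs from $A[t_{k-k'}]$ by at most $3L\nu$ in spectral norm. Therefore $\mathbf T-(\mu/M^2)\I\succeq0$.

By the Carath\'eodory--Toeplitz theorem \cite{GS}, the first column of a positive semidefinite Toeplitz matrix has entries $\sum_lb_le^{-2\pi ikf_l}$, a finite sum with $b_l\ge0$. Apply this to $\mathbf T-(\mu/M^2)\I$. The right side $\x$ of \eqref{eq:collapse} then satisfies
\[
[\x]_p=z[\s]_p\sum_lb_le^{2\pi i(p-N)f_l},\qquad\text{so}\qquad\|\x\|_\D\le\sum_lb_l .
\]
The vector $\q=\y-\x=(\mu/M)z\del_N$ has $\|\q\|_*=\mu$ and $\langle\x,\q\rangle=\mu\sum_lb_l\ge\mu\|\x\|_\D$. The reverse inequality holds by duality. Thus \eqref{eq:kkt} holds and $\hat\y=\x$. The claim about $\widehat{\mathcal R}$ follows from the first observation of the proof.\hfill$\square$

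\subsection{Proof of Theorem~\ref{th:random}}
Let $\PP$ be the coordinate projection onto the last $n$ samples, and let $D_N(\tau)=L^{-1}\sum_{|k|\le N}e^{2\pi ik\tau}$. We work on the event of the following lemma, which is proved in Appendix~\ref{app:prob}.

\begin{lemma}\label{le:conc}
With probability at least $1-L^{-10}$, for all $n$ as in Theorem~\ref{th:random} and all $\rr,\rr'$,
\[
\Big\|\Ps_\rr^H\PP\Ps_{\rr'}-\frac{D_N(\tau-\tau')}L\sum_{p=N-n+1}^Ne^{2\pi ip(f'-f)}\,\I\Big\|_2\le\frac1{10m}.
\]
\end{lemma}
A delay by a whole number of samples permutes the moduli of the entries cyclically. The case $\rr=\rr'$ therefore shows that any $n$ cyclically consecutive samples of any atom carry energy between $0.9/m$ and $1.1/m$.

\emph{The center of the pair.} Take any unit vector $\h_*$ and put $\tilde\vv=\PP\Ps_{\rr_*}\h_*$. Then $\|\tilde\vv\|_*\ge\|\tilde\vv\|_2^2\ge0.9/m$. If the wrap-around distance from $\tau$ to $\tau_*$ is at least $1/L$, then $|D_N(\tau-\tau_*)|\le1/2$ and $\|\Ps_\rr^H\tilde\vv\|_2\le0.6/m$. The maximum that defines $\|\tilde\vv\|_*$ is thus attained at some $(\tau_1,f_1)$ with $\tau_1$ within $1/L$ of $\tau_*$. Define
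\[
\vv=\Sh_{(0,f_*-f_1)}\tilde\vv/\|\tilde\vv\|_*,\qquad\rr=(\tau_1,f_*),\qquad\h=\Ps_\rr^H\vv,\qquad\s=\Ps_\rr\h .
\]
Modulation permutes the atoms, so $\|\vv\|_*=\|\h\|_2=\langle\s,\vv\rangle=1$. Also, $\PP\vv=\vv$ and $\|\vv\|_2\le1/\|\tilde\vv\|_2\le\sqrt{m/0.9}$.

Let $\y^*$ be the pair centered at $(\rr,\h)$, with $\alpha=\pi\Delta=\pi/(2L)$. Since $|t_k-t_0|\le\alpha n$ for $0\le k<n$,
\[
\re\langle\y^*,\vv\rangle\ge At_0-A\alpha n\|\PP\s\|_2\|\vv\|_2\ge At_0-2A/m .
\]
Our hypothesis on $A$ gives $\|\om-\mu\vv\|_2\le1.1A\,m^{-3/2}$. Substituting these bounds and \eqref{eq:spread} in \eqref{eq:test}, we obtain
\begin{equation}\label{eq:def}
\sum_{\theta\in\Omega}\beta_\theta\big(\mu-\re\langle\ps_\theta,\q\rangle\big)\le\frac{2\mu}m+\frac{1.1\|\e\|_2}{m^{3/2}} .
\end{equation}

\emph{The error.} Every term on the left of \eqref{eq:def} is nonnegative. Since $m\ge400$, there is an even integer $J$ with $m/200\le J\le m/100$. Keep only the $J$ nodes $\theta$ nearest to zero. They satisfy $|\theta|\le J\pi/L$, and so
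\[
\beta_\theta\ge\frac{\sqrt2}{L^2\theta^2}\ge\frac1{7J^2}.
\]
Let $\x$ be the sum of the corresponding atoms $\ps_\theta$. If $k$ is the cyclic distance from $p$ to $N$, a geometric sum gives $|[\x]_p|\le|[\s]_p|\min\{J,L/(2k)\}$. The samples with $jn\le k<(j+1)n$ carry at most $2.2/m$ of the energy of $\s$. Hence
\[
\|\x\|_2^2\le\frac{2.2}m\Big(J^2+\sum_{j\ge1}\frac{m^2}{4j^2}\Big)\le m .
\]
By Assumption~\ref{as:noise}, $\re\langle\x,\q\rangle\le J\mu/2+\sqrt m\|\e\|_2$. Now \eqref{eq:def} gives
\[
\frac{J\mu}2-\sqrt m\|\e\|_2\le7J^2\Big(\frac{2\mu}m+\frac{1.1\|\e\|_2}{m^{3/2}}\Big)\le0.14J\mu+0.001\sqrt m\|\e\|_2 .
\]
Therefore $\|\e\|_2\ge0.35J\mu/\sqrt m\ge10^{-3}\mu\sqrt m$.\hfill$\square$

\section{Conclusions}\label{sec:conc}
We showed that the effect of a collision on the blind 2D denoiser depends on the waveform subspace. For pulses in the interior of the record, the false shifts stay within a radius that is logarithmic in the amplitude, and this radius is sharp. For a random subspace, one close pair can leave an error of the order of all the noise. Three questions remain open: 1) Whether the squared logarithm in \eqref{eq:risk} can be reduced to the single logarithm of Theorem~\ref{th:sharp}. 2) Whether Gaussian pulses admit a smaller radius than \eqref{eq:radius}. 3) Whether Theorem~\ref{th:local} holds for the semidefinite relaxation of \eqref{eq:ast}.

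\appendices
\section{Proof of Proposition~\ref{pro:pulse}}\label{app:pulse}
For $\mathbf z=(x_0,\xi)\in\mathbb R^2$, write $\mathcal T_{\mathbf z}\phi(x)=e^{2\pi i\xi x}\phi(x-x_0)$. Let $\phi_1,\phi_2$ be unit vectors in an $(a,b)$-localized space. The Cauchy--Schwarz inequality, applied once in time and once in frequency, gives
\begin{equation}\label{eq:amb}
|\langle\mathcal T_{\mathbf z}\phi_1,\mathcal T_{\mathbf z'}\phi_2\rangle|\le b^2e^{-\|\mathbf z-\mathbf z'\|_\infty/a}.
\end{equation}

\begin{lemma}\label{le:sample}
Let $a\le\sqrt L$ and $\varepsilon_0=b^2L^Ce^{-\sqrt L/(16a)}$. The interpolant $s_1$ of $\mathcal S\phi_1$ satisfies
\begin{equation}\label{eq:samp1}
|s_1(t)-L^{-1/4}\phi_1(t/\sqrt L)|\le\varepsilon_0\qquad\text{for }|t|\le7L/8 .
\end{equation}
If $\rr,\rr'\in\mathbb R^2$ satisfy $|\tau|\le3/8$ and $\|\rr-\rr'\|_\infty\le1/2$, then
\begin{equation}\label{eq:samp2}
\big|\langle\Sh_\rr\mathcal S\phi_1,\Sh_{\rr'}\mathcal S\phi_2\rangle-\langle\mathcal T_{\sqrt L\rr}\phi_1,\mathcal T_{\sqrt L\rr'}\phi_2\rangle\big|\le\varepsilon_0 .
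\end{equation}
\end{lemma}
\begin{proof}
For a unit vector $\phi$ in the space, $\|\phi'\|_2=2\pi\|\xi\hat\phi\|_2\le2\pi ab$. Integrating $(|\phi|^2)'$ from $x$ to the nearer end of the line gives $|\phi(x)|\le4b\sqrt a\,e^{-|x|/(2a)}$, and the same bound holds for $\hat\phi$. Below, $\approx$ denotes equality up to an error of the form $\varepsilon_0$, which is obtained by summing these tails.

Extend the sum that defines $\mathcal S\phi$ to all $k\in\mathbb Z$ and apply Poisson summation. Uniformly in $t$,
\begin{equation}\label{eq:per}
s(t)\approx L^{-1/4}\sum_{l\in\mathbb Z}\phi\big((t+lL)/\sqrt L\big).
\end{equation}
If $|t|\le7L/8$, the terms with $l\ne0$ have $|t+lL|\ge L/8$. This proves \eqref{eq:samp1}.

The first inner product in \eqref{eq:samp2} equals
\[
\sum_{|p|\le N}e^{2\pi ip(f-f')}s_1(p-L\tau)\overline{s_2(p-L\tau')}.
\]
Replace $s_1$ using \eqref{eq:samp1}, and then extend the sum to all $p\in\mathbb Z$. The added terms have $|p-L\tau|\ge L/8$. Next replace $s_2$ using \eqref{eq:per}. For $l\ne0$ the two pulses are centered at least $L/2$ apart, so these terms can be dropped. Poisson summation in $p$ turns what remains into
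\[
\sum_{l\in\mathbb Z}\big\langle\mathcal T_{\sqrt L\rr}\phi_1,\mathcal T_{\sqrt L(\tau',f'+l)}\phi_2\big\rangle .
\]
By \eqref{eq:amb} and $|f-f'|\le1/2$, the sum over $l\ne0$ is $\approx0$.
\end{proof}

The hypothesis of Proposition~\ref{pro:pulse} gives $\varepsilon_0\le\frac12e^{-\sqrt L/(32a)}$. Taking $\rr=\rr'=0$ in \eqref{eq:samp2} shows that $\|\mathcal S\phi\|_2^2\ge\|\phi\|_2^2/2$ on $\mathcal V$. Let $t=\dist(\rr,\rr')\le1/2$. By \eqref{eq:amb} and \eqref{eq:samp2},
\[
\|\Ps_\rr^H\Ps_{\rr'}\|_2\le2\big(b^2e^{-\sqrt Lt/a}+\varepsilon_0\big)\le4b^2e^{-\sqrt Lt/(16a)} .
\]
Since $\gamma=L/K$, the bound on $\Theta$ follows.

Now let $H_k$ be the orthonormal Hermite functions with $H_0=2^{1/4}e^{-\pi x^2}$, and let $\mathcal V_k$ be the span of the first $k$ of them. The relation
\[
2\sqrt\pi\,xH_k=\sqrt{k+1}\,H_{k+1}+\sqrt k\,H_{k-1}
\]
shows that multiplication by $x$ maps $\mathcal V_k$ into $\mathcal V_{k+1}$ with norm at most $\sqrt{k/\pi}$. Since $K+j\le K(1+j)$, a unit vector $\phi\in\mathcal V_K$ satisfies $\|x^l\phi\|_2\le(K/\pi)^{l/2}\sqrt{l!}$. Therefore
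\[
\|e^{|x|/\sqrt K}\phi\|_2\le\sum_{l\ge0}\frac{\pi^{-l/2}}{\sqrt{l!}}\le3 .
\]
The same bound holds for $\hat\phi$, because $\mathcal V_K$ is invariant under the Fourier transform.\hfill$\square$

\section{Proofs of the Probability Estimates}\label{app:prob}
We use the following consequence of Bernstein's polynomial inequality. Consider a vector-valued trigonometric polynomial of degree at most $N$ in each of at most four variables. The supremum of its norm is at most twice the maximum over a grid of spacing $1/(CL)$.

\subsection{The Noise Level}
For fixed $\rr$, Gaussian concentration gives $\|\Ps_\rr^H\om\|_2\le\sigma\|\D\|_2(\sqrt K+\sqrt u)$ with probability at least $1-e^{-u}$. Take $u=C\log L$ and apply a union bound over the grid.

\subsection{Proof of Lemma~\ref{le:conc}}
The diagonal entries of $\Sh_{(\tau,0)}$ equal $D_N(\tau)$, so the matrix subtracted in the lemma is $\mathbb E[\Ps_\rr^H\PP\Ps_{\rr'}]$. The Hanson--Wright inequality \cite{RV} states that, for a standard complex Gaussian vector $\mathbf g$ and any matrix $\mathbf H$,
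\[
\Pr\big[|\mathbf g^H\mathbf H\mathbf g-\mathrm{Tr}\,\mathbf H|>C(\|\mathbf H\|_F\sqrt u+\|\mathbf H\|_2u)\big]\le4e^{-u}.
\]
For unit vectors $\h,\h'$, the quantity $L\,\h^H\Ps_\rr^H\PP\Ps_{\rr'}\h'$ is such a form in the entries of $\sqrt L\,\D$. Its matrix is the Kronecker product of a rank-one matrix of norm one with $\Sh_\rr^H\PP\Sh_{\rr'}$, so $\|\mathbf H\|_2=1$ and $\|\mathbf H\|_F=\sqrt n$.

Take a union bound over $n$, over the grid for $(\rr,\rr')$, and over $1/4$-nets for $\h$ and $\h'$, each of size at most $9^{2K}$. With $u=C(K+\log L)$, the deviation in the lemma is at most $C(\sqrt{nu}+u)/L$ with the stated probability. This is at most $n/(10L)$ when $n$ is a large enough multiple of $u$.\hfill$\square$

\subsection{The Entries of the Atom in Theorem~\ref{th:exact}}
Let $\D$ be complex Gaussian, and let $\dd(t)^H$ be the trigonometric interpolant of its rows. With $t_*=N-L\tau_0$, we have $\h_0=\dd(t_*)/M$ and
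\[
[\s]_{N-k}=G_k(t_*)/M,\qquad G_k(t)=\dd(t-k)^H\dd(t).
\]
Fix $0<k<L$. Since delays are unitary, $\dd(t-k)$ and $\dd(t)$ are independent Gaussian vectors whose law does not depend on $t$. Thus $G_k(t)$ is the product of $\|\dd(t)\|_2$ and an independent complex Gaussian variable, and $\mathbb E|G_k(t)|^{-3/2}$ is a finite constant. It follows that $\int_0^L|G_k(t)|^{-3/2}dt<\infty$ almost surely. A smooth periodic function with a zero would make this integral diverge. Hence, almost surely, no $G_k$ vanishes and $\s$ has no zero entry.

\end{document}
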